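\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{A Finite Window of Word of Mouth Defeats Incentivized Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommendation system can get myopic users to explore because it knows more than they do. Bahar, Smorodinsky and Tennenholtz showed, in a two-state model, that this remains possible on an arbitrarily small budget when each user sees the action and reward of one predecessor. We show that it becomes impossible when users see a large enough constant number $w$ of predecessors. For every Bernoulli bandit with independent arms, outside an explicit degenerate class in which full disclosure is already asymptotically optimal, the budget needed for vanishing average regret is $\Theta(w)$. With many arms two predecessors are already fatal: the expected number of arms ever tried is bounded, however many arms and users there are. In the two-state model, for given prior odds, the critical window is of the order of the sample size needed to tell the states apart.
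\end{abstract}

\section{Introduction}

A recommendation system (the `mediator') learns about alternatives only when its users (the `agents') try them, and each agent would prefer that someone else run the experiment. Kremer, Mansour and Perry \cite{KMP} showed that control of information can resolve this conflict. An agent who cannot tell whether she is asked to explore or to exploit may be willing to do both. For stochastic rewards, incentive compatible mediators with vanishing average regret exist under broad conditions on the prior \cite{MSS,SS}.

These results assume that agents learn nothing from one another. Bahar, Smorodinsky and Tennenholtz relaxed this assumption, first by letting agents see their neighbors' actions \cite{BST16}, and then by letting them see rewards as well \cite{BST}. In the latter paper there is a safe arm, a risky arm with two possible means, and a single observed predecessor. Its `innkeeper' mediator is approximately optimal and needs only an arbitrarily small budget. The design of mediators for general settings is left as a challenge.

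There is reason to expect a positive answer. If agents see only their last $w$ predecessors, the mediator's informational advantage can grow without bound, and it has unlimited time in which to use it. We show that the answer is nevertheless negative.

\begin{itemize}
\item For any number of arms and any non-degenerate independent prior, a budget of order $w$ is necessary and sufficient for vanishing average regret. Thus for every fixed budget there is a window, independent of the size of the population, under which every mediator has linear regret.
\item When $w\ge2$ and the prior variances are bounded below, the expected number of arms ever tried is bounded. With uniform priors and no payments it is at most $37$.
\item In the model of \cite{BST}, learning is possible without payments when the window is too short to distinguish the two states. It is impossible on a small budget when the window distinguishes them well. For some parameters the theorem of \cite{BST} fails already at $w=2$.
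\end{itemize}

The closest negative results concern agents who see the entire history. Such agents follow the greedy algorithm, which fails in many settings \cite{BHSS}, and a mediator then has to rely on payments \cite{FKKK,WH}. There the mediator has no private information, whereas ours may hide all but $w$ observations. Chakarov, Cohen and Srebro \cite{CCS} give instances, with deterministic rewards, where exploration fails because agents hold information that the mediator lacks. Our mediator knows everything the agents know, and the failure occurs for every non-degenerate prior. In \cite{IMSW} agents also see parts of the history, but the mediator chooses which parts.

Our lower bounds start from the improvement principle of social learning: a rational agent does at least as well as she would by imitation \cite{BF,ADLO,MR}. The first imitation rule we use is one of Schlag's proportional rules \cite{Schlag}. The second is built from Lindley's queueing recursion \cite{Lindley}. Its analysis borrows the idea of comparison with constant states from conservation laws and particle systems \cite{Kruzhkov,Rez}.

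\section{Model}

There are $K\ge 2$ arms. Arm $a$ pays $1$ with probability $\mu_a$ and $0$ otherwise. The means $\mu_a\in(0,1)$ are drawn independently from commonly known priors, which are otherwise arbitrary. Write $\mu^*=\max_a\mu_a$. Let $\ell_a$ and $h_a$ be the lowest and highest points of the support of $\mu_a$, and let $\ell=\max_a\ell_a$. An arm is \emph{safe} if $\ell_a=h_a$. Duplicates of a safe arm are discarded.\footnote{In \cite{BST} the safe arm pays its mean surely. This changes nothing below. Our mediators ignore the rewards of safe arms, and an imitating agent can replace a sure reward by a coin with the same mean.} An arm is a \emph{contender} if $h_a>\ell$.

The prior is \textbf{degenerate} if some arm is almost surely optimal, or if all contenders have the same two-point support $\{\ell,h\}$.

There are $N$ agents, one at each stage. The agent at stage $t$ pulls an arm $a_t$ and receives a reward $r_t$. We write $m_t=\mu_{a_t}$. Before acting she observes:
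\begin{itemize}
\item her \emph{window} $W_t$, the ordered list of arms and rewards of the last $\min(w,t-1)$ agents;
\item a private message from the mediator, which includes a recommended arm and a nonnegative subsidy for pulling it.
\end{itemize}
The mediator sees the whole history, may randomize, and commits to its policy.

As in \cite{BST}, agents arrive in a uniformly random order and are not told their stage. A mediator is \textbf{incentive compatible (IC)} if obeying is a best response when all others obey. It is \textbf{strongly IC} if this remains true when agents are told their stage. It is \textbf{$\beta$-budget balanced} if total subsidies never exceed $\beta$. Its \emph{average regret} is $\frac1N\sum_{t\le N}E(\mu^*-m_t)$, and it is \textbf{$\epsilon$-optimal} if this is at most $\epsilon$. A pair $(w,\beta)$ is \textbf{feasible} if, for every $\epsilon>0$ and all large $N$, some mediator is IC, $\beta$-budget balanced and $\epsilon$-optimal.

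Our lower bounds use only the following consequence of incentive compatibility. Let $f$ be any randomized rule that maps a window and a recommended arm to an arm. No agent gains by following $f$. Summing over agents gives
\begin{equation}\label{IC}
\sum_t E\big(\mu_{f(W_t,a_t)}-m_t\big)\le\beta .
\end{equation}
The lower bounds therefore also hold if agents know their stage, if they see more than $W_t$, or if the budget binds only in expectation.

The \emph{innkeeper's model} of \cite{BST} has a safe arm $S$ with mean $b$ and a risky arm $R$. The mean of $R$ is $p_H>b$ in state $H$, which has probability $q$, and $p_L<b$ in state $L$. The risky arm is a priori better, that is,
\[
\Lambda=\frac{q(p_H-b)}{(1-q)(b-p_L)}>1 .
\]
For a string $\xi$ of rewards from $R$, let $P_H(\xi)$ and $P_L(\xi)$ be its probabilities in the two states.

\section{The mediators}

Two mediators will show that our lower bounds have the right order.

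\subsection{An informal description}

An agent who has seen the same arm pulled $w$ times cannot tell how the run began, and can be persuaded to continue it. The difficulty lies in the first $w$ stages of a run, while its start is still visible.

The \emph{paying mediator} subsidizes these stages. It hides the rest of the experiment among greedy recommendations by choosing its time at random, as in \cite{MSS}. Here the \emph{greedy} arm is one with the highest posterior mean given the whole history.

The \emph{retrying mediator}, for the innkeeper's model, pays nothing. It starts runs of $R$ and abandons them when the visible evidence turns bad, until one run reaches length $w$. To make the retries credible, it sometimes leaves $R$ after learning that $R$ is good, and then retries as though it had not. As in \cite{BST}, this is decided by a coin whose bias is tuned to give agents the desired belief.

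\subsection{Pseudo-code}

Let $A_0$ be the set of arms that are uniquely optimal with positive probability.

\begin{center}\textbf{The paying mediator $PAY(k_0,k,T,M)$}\end{center}
\begin{enumerate}
\item Recommend every arm $k_0$ times, with subsidy $1$ each time.
\item Draw $\tau$ uniformly from $\{T+1,\dots,T+M\}$. Starting at stage $\tau$, run an \emph{experiment}: recommend each arm of $A_0$ in turn for $k$ consecutive stages, with subsidy $1$ in the first $w$ stages of each of these runs.
\item At all other stages recommend the greedy arm, with no subsidy.
\end{enumerate}

For $\kappa\ge1$, a \emph{$\kappa$-trial} recommends $R$ as long as the rewards $\xi$ obtained so far in the trial satisfy $\kappa P_H(\xi)\ge P_L(\xi)$. It \emph{succeeds}, and ends, once $R$ has been pulled $w$ times. If the inequality breaks earlier, it \emph{fails} and recommends $S$ for $w$ stages. We use two subroutines.
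\begin{itemize}
\item \emph{Enter}: run $\frac32$-trials until one succeeds. After $M$ failures, recommend $S$ forever.
\item \emph{Leave}: recommend $R$ until the last $w$ rewards are all $0$, then recommend $S$ for $w$ stages. If the wait exceeds $M$ stages, recommend $R$ forever.
\end{itemize}

\begin{center}\textbf{The retrying mediator $RETRY(M,\delta)$}\end{center}
\begin{enumerate}
\item Run a $\Lambda$-trial. If it fails, Enter.
\item Recommend $R$ for $M$ stages. Guess $H$ if the average of these rewards is at least $(p_H+p_L)/2$, and $L$ otherwise.
\item If the guess is $L$, Leave and then recommend $S$ forever.
\item If the guess is $H$, then with probability $\delta$ Leave and Enter again. In either case recommend $R$ forever afterwards.
\end{enumerate}

\section{Main results and proof sketch}

\begin{theorem}\label{main}
For every non-degenerate prior there is a constant $C$ with the following properties.
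\begin{enumerate}
\item For every $\beta\ge0$ there is $\epsilon>0$ such that, for all $w\ge C(1+\beta)$ and all $N$, no IC and $\beta$-budget balanced mediator is $\epsilon$-optimal.
\item For every $w$ the pair $(w,Kw+C)$ is feasible, even with strongly IC mediators.
\end{enumerate}
For a degenerate prior, always recommending the greedy arm is strongly IC for every $w$, costs nothing, and has vanishing average regret.
\end{theorem}

\begin{theorem}\label{two}
Let $w\ge2$, and suppose that every $\mu_a$ has variance at least $\sigma^2>0$. Under any IC and $\beta$-budget balanced mediator, the expected number of arms ever pulled is at most $1+(3+2\beta)/\sigma^2$. For uniform priors and $\beta=0$, we have $E m_t\le 73/74$ at every stage, although $E\mu^*=K/(K+1)$.
\end{theorem}

For the innkeeper's model define
\begin{gather*}
D=-\ln\Big(\sqrt{p_Hp_L}+\sqrt{(1-p_H)(1-p_L)}\Big),\\
\Psi_j(\alpha,\lambda)=\sum_{\xi\in\{0,1\}^j}\min\{\alpha P_H(\xi),\lambda P_L(\xi)\}.
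\end{gather*}
About $1/D$ samples are needed to distinguish the states. The number $\Psi_j(\Lambda,1)$ is the regret of a decision maker who has $j$ samples, divided by the regret of one who has none.

\begin{theorem}\label{threshold}
In the innkeeper's model:
\begin{enumerate}
\item If $w-1\le 1/(400D)$, then $(w,0)$ is feasible.
\item If $\Psi_{w-1}(\Lambda,1)\le\frac13$, and in particular if $w-1\ge\ln(3\sqrt\Lambda)/D$, then $(w,\beta)$ is infeasible for every $\beta\le(1-q)(b-p_L)/10$.
\end{enumerate}
\end{theorem}

The two bounds on $w-1$ differ by a factor that depends only on $\Lambda$. Noisier rewards thus allow the mediator to tolerate more observation. For $p_H=0.9$, $p_L=0.1$, $b=0.5$ and $q=0.6$ we have $\Psi_1(\Lambda,1)=\frac14$, so two predecessors are already too many.

\medskip\noindent\textbf{Sketch of proof.} The main work is part 1 of Theorem \ref{main}. A mediator with small regret must pull a bad arm many times, because that arm could still turn out to be the best (Lemma \ref{need}). It can do so in many short stretches or in at least one long stretch.

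Many short stretches are impossible. An agent who sees two predecessors can profit from changes in $m_t$, and this bounds the total quadratic variation of $m_t$ by a constant (Lemma \ref{qv}).

To rule out a long stretch we use a queue that runs backwards in time, growing with failures and shrinking with successes. Because the queue is monotone and non-expansive, it defines an imitation rule. Incentive compatibility then says that the changes in $m_t$, weighted by the queue length, cannot have a very negative sum (Lemma \ref{imitate}). On the other hand, a fall to a bad arm that lasts $w$ stages contributes about $-w^2$ to this sum. A coupling shows that the mediator cannot offset this loss, even by switching very often between nearly equal arms (Lemma \ref{key}). Its only credit comes from the first $w$ agents. They see the whole history and are nearly greedy, and for a non-degenerate prior this credit is too small (Proposition \ref{lower}).

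\section{Appendix: Proofs}

\subsection{Preliminaries}

Draw in advance an infinite tape of rewards for each arm. Let $\hat\mu_a(j)$ be the posterior mean of $\mu_a$ given the first $j$ entries of its tape, and define the \emph{floors}
\[
F_a=\inf_{j\ge0}\hat\mu_a(j),\qquad F=\max_aF_a .
\]
We have $\hat\mu_a(j)\to\mu_a$ almost surely, so $\ell\le F\le\mu^*$. Comparing mean squared errors with the sample mean gives $E|\hat\mu_a(j)-\mu_a|\le1/(2\sqrt j)$. Since means lie in $(0,1)$, every posterior is equivalent to the prior. Hence a contender with $\ell_a=\ell$ has $\hat\mu_a(j)>\ell$ for all $j$, and for such an arm, almost surely,
\begin{equation}\label{floor}
F_a>\ell\iff\mu_a>\ell .
\end{equation}

In the lower bounds we append fictitious agents at all stages $t>N$, who pull an optimal arm. No rule improves on their choice, so \eqref{IC} holds with the sum over all $t\ge1$. Put $\Delta_t=m_t-m_{t-1}$, which vanishes for $t>N+1$. Let $T_a$ be the number of real agents who pull $a$.

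Using fresh randomness, draw $U_t$ uniformly from $[0,m_t]$ if $r_t=1$, and from $(m_t,1]$ otherwise. Let $\mathcal F_t$ be generated by the means, the mediator's coins and $U_1,\dots,U_{t-1}$. Then $m_1,\dots,m_t$ are $\mathcal F_t$-measurable, $r_t=\one\{U_t\le m_t\}$, and $U_t,U_{t+1},\dots$ are independent uniform variables, independent of $\mathcal F_t$.

The first lemma is a qualitative form of a standard argument \cite{LR}.

\begin{lemma}\label{need}
For every arm $a$, integer $k$ and $\delta>0$ there is $\epsilon>0$ such that every $\epsilon$-optimal mediator with $N\ge2k$ satisfies $P(T_a\le k,\ \mu^*<h_a)\le\delta$.
\end{lemma}

\begin{proof}
Let $G$ be the conditional expectation of $(\mu_a-\max_{a'\ne a}\mu_{a'})^+$ given the other means and the first $k$ entries of tape $a$. It does not depend on the mediator, and it is almost surely positive on $\{\mu^*<h_a\}$. The event $\{T_a\le k\}$ is determined by these $k$ entries, the other tapes and the mediator's coins. On this event at least half of the agents avoid $a$, so $E(G;\,T_a\le k)\le2\epsilon$. The probability in question is thus at most $P(0<G<x)+2\epsilon/x$ for every $x>0$. Choose $x$ small, and then $\epsilon$.
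\end{proof}

If no arm is almost surely optimal, the first agent alone incurs a fixed positive regret. So $\epsilon$-optimality with small $\epsilon$ forces $N$ to be large.

In Lemmas \ref{early}--\ref{key} the mediator is IC and $\beta$-budget balanced.

\begin{lemma}\label{early}
For $n\le w$, \ $\sum_{t\le n}E(F-m_t)^+\le\beta+2K\sqrt n$.
\end{lemma}

\begin{proof}
Fictitious agents contribute nothing, so assume $n\le N$. Let $\hat m_t$ be the posterior mean of $a_t$ given the history before stage $t$, and let $\hat m_t^*\ge F$ be the highest posterior mean. Agents at stages $t\le n$ see the whole history and can recognize this from the length of their window. Applying \eqref{IC} to the rule under which they act greedily gives $\sum_{t\le n}E(\hat m_t^*-\hat m_t)\le\beta$. Also
\[
\sum_{t\le n}E|\hat m_t-m_t|\le\sum_a\sum_{j<n}E|\hat\mu_a(j)-\mu_a|\le2K\sqrt n .
\]
Finally, $(F-m_t)^+\le(\hat m_t^*-\hat m_t)+|\hat m_t-m_t|$.
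\end{proof}

\subsection{Two predecessors limit switching}

\begin{lemma}\label{qv}
If $w\ge2$, then $\sum_{t\ge2}E\Delta_t^2\le3+2\beta$.
\end{lemma}

\begin{proof}
Let the agent at stage $t\ge3$ pull $a_{t-1}$ if $r_{t-1}=1$, and $a_{t-2}$ otherwise. Her expected reward is $E(m_{t-2}+m_{t-1}\Delta_{t-1})$. By \eqref{IC},
\[
\sum_{t\ge2}E(m_t\Delta_t)\le\beta+E(2\mu^*-m_1-m_2).
\]
Since $2m_t\Delta_t=\Delta_t^2+m_t^2-m_{t-1}^2$, we get
\[
\sum_{t\ge2}E\Delta_t^2\le2\beta+E\big(4\mu^*-(\mu^*)^2\big)-E\big(2m_1-m_1^2+2m_2\big)\le2\beta+3. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Suppose that an arm is pulled for the first time at a stage $2\le t\le N$. Given the history, the mediator's coins and the other means, its mean still has its prior law. Thus $E\Delta_t^2$ is at least $\sigma^2$ times the probability that $a_t$ is new. Sum over $t$ and apply Lemma \ref{qv}.

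For uniform priors and $\beta=0$ the bound is $37$. Whether $a$ is ever pulled is independent of $\mu_a$, so $P(m_t>1-x)\le37x$. Hence $E(1-m_t)\ge\int_0^{1/37}(1-37x)\,dx=1/74$.
\end{proof}

\subsection{An imitation rule for long windows}

Let $n=w-1\ge1$ and fix $c\in(0,1)$. For $t\le u$ define
\[
Z(t,u)=\max_{t\le v\le u}\ \sum_{i=t}^{v-1}(c-r_i).
\]
Equivalently, $Z(u,u)=0$ and, for $t<u$,
\begin{equation}\label{lindley}
Z(t,u)=\big(c-r_t+Z(t+1,u)\big)^+ .
\end{equation}
Put
\[
Q=\sum_{s\ge2}\ \sum_{t=s}^{s+n-1}Z(t,s+n)\,\Delta_t .
\]

\begin{lemma}\label{imitate}
$EQ\ge-n(1+\beta)$.
\end{lemma}

\begin{proof}
For $t<u$ let $d(t,u)=Z(t,u)-Z(t,u-1)$, and let $d(u,u)=1$. We have $d(u-1,u)=(c-r_{u-1})^+\in[0,1]$. The map $z\mapsto(c-r_t+z)^+$ is nondecreasing and $1$-Lipschitz, so \eqref{lindley} gives
\[
0\le d(t,u)\le d(t+1,u)\le1\qquad(t<u).
\]

Fix $j\in\{1,\dots,n\}$ and consider the following rule. The agent at stage $u\ge j+2$ draws an index $i\in\{u-j-1,\dots,u-1\}$ with $P(i<t)=d(t,u)$ for $u-j\le t\le u$, and pulls $a_i$. Earlier agents obey. This is a probability distribution by the inequalities above, and the rule uses only the last $j+1\le w$ entries of the window. Since $m_u-m_i=\sum_{t=u-j}^u\one\{i<t\}\Delta_t$, inequality \eqref{IC} gives
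\[
\sum_{u\ge j+2}E\Big(\Delta_u+\sum_{t=u-j}^{u-1}d(t,u)\Delta_t\Big)\ge-\beta .
\]
The terms $\Delta_u$ sum to at most $1$. Substitute $s=u-j$ and sum over $j$:
\[
\sum_{s\ge2}\ \sum_{u=s+1}^{s+n}\ \sum_{t=s}^{u-1}E\big(d(t,u)\Delta_t\big)\ge-n(1+\beta).
\]
The left side is $EQ$, because $\sum_{u=t+1}^{s+n}d(t,u)=Z(t,s+n)$.
\end{proof}

\subsection{Comparison with a constant arm}

For $y\in[0,1]$ let $r_t^y=\one\{U_t\le y\}$, and define $Z^y$ from these rewards as $Z$ was defined from the actual ones. Let
\[
\Gamma=\int_0^1\sum_{s\ge2}\one\{m_{s-1}>y\}\big(Z(s,s+n)-Z^y(s,s+n)\big)^+dy .
\]
In words, $\Gamma$ measures how often an arm better than $y$ is followed by a stretch that is worse than $y$. Write $\varphi(m)=\frac12\big((c-m)^+\big)^2$.

\begin{lemma}\label{key}
$E\Gamma\le n^2E\big(\varphi(F)-\varphi(\mu^*)\big)+n(1+2\beta)+(2K+1)n^{3/2}$.
\end{lemma}

\begin{proof}
Fix $y$ and let $x_t=\one\{m_t>y\}$, so that $\Delta_t=\int_0^1(x_t-x_{t-1})\,dy$. Fix also $s$ and let $e_t=Z(t,s+n)-Z^y(t,s+n)$. Note that $e_{s+n}=0$.

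If $x_t=1$, then $r_t\ge r_t^y$, and \eqref{lindley} gives $e_t^+\le e_{t+1}^+$. If $x_t=0$, then $r_t\le r_t^y$, and likewise $e_t^-\le e_{t+1}^-$. Summation by parts over $s\le t<s+n$ yields
\[
\sum_te_t^+(x_t-x_{t-1})=-e_s^+x_{s-1}+\sum_tx_t(e_t^+-e_{t+1}^+)\le-e_s^+x_{s-1}.
\]
The same computation with $e^-$ and $1-x$ in place of $e^+$ and $x$ gives $-\sum_te_t^-(x_t-x_{t-1})\le0$. Adding the two,
\begin{equation}\label{block}
\sum_tZ(t,s+n)(x_t-x_{t-1})+e_s^+x_{s-1}\le\sum_tZ^y(t,s+n)(x_t-x_{t-1}).
\end{equation}
When summed over $s\ge2$ and integrated over $y$, the left side becomes $Q+\Gamma$.

On the right, $Z^y(t,t+j)$ is independent of $(x_{t-1},x_t)$, and its mean $\zeta_j(y)$ does not depend on $t$. So the expectation of the right side, summed over $s\ge2$, telescopes:
\[
\sum_{j=1}^n\zeta_j(y)\sum_{t\ge n+2-j}E(x_t-x_{t-1})=\sum_{j=1}^n\zeta_j(y)\,P(m_{n+1-j}\le y<\mu^*).
\]
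Doob's $L^2$ inequality, applied to the partial sums of $y-r_i^y$, gives $\zeta_j(y)\le n(c-y)^++\sqrt n$. Integrating over $y$,
\[
EQ+E\Gamma\le n\sum_{t=1}^nE\big(\varphi(m_t)-\varphi(\mu^*)\big)+n^{3/2}.
\]
The function $\varphi$ is nonincreasing and $1$-Lipschitz on $[0,1]$, so $\varphi(m_t)\le\varphi(F)+(F-m_t)^+$. Lemmas \ref{early} and \ref{imitate} complete the proof.
\end{proof}

\subsection{The cost of a long experiment}

Fix an arm $a$ and numbers $c,g>0$ with $c+2g<1$. Define the event
\[
B=\big\{\mu_a<c,\quad\mu^*<h_a,\quad F>c+2g,\quad\text{no mean lies in }[c,c+2g]\big\}.
\]
On $B$, arm $a$ is bad and must be explored, but greedy agents soon settle on a better arm. On this event let $\eta=c-\max\{\mu_{a'}:\mu_{a'}<c\}>0$.

\begin{lemma}\label{cost}
If part 1 of Theorem \ref{main} fails for a non-degenerate prior, then for all such $a,c,g$,
\begin{equation}\label{nec}
\frac g6\,E(\eta^2;B)\le E\big(\varphi(F)-\varphi(\mu^*)\big).
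\end{equation}
\end{lemma}

\begin{proof}
A mediator that is IC for one window is IC for every shorter one. So if part 1 fails, there is a sequence of pairs $(w,\beta)$ with $(1+\beta)/w\to0$, each of which admits IC and $\beta$-budget balanced mediators with arbitrarily small average regret. For each pair, use Lemma \ref{need} to choose a mediator with $P(T_a\le n^3,\,B)\le1/n$, where $n=w-1$. Limits below are taken along this sequence.

Call stage $t$ \emph{high} if $m_t>c+2g$ and \emph{low} if $m_t<c$. On $B$ every stage is one or the other. Call $t$ a \emph{drop} if $t$ is low and $t-1$ is high. By Lemma \ref{qv}, the expected number of drops is at most $(3+2\beta)/(4g^2)=o(n)$. We claim that the following statements hold on $B$, outside an event of probability $o(1)$.

\begin{enumerate}
\item[(i)] At least half of the first $n$ stages are high.
\item[(ii)] Some $n$ consecutive stages are all low.
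\item[(iii)] For every drop $\tau$ and every $j\le n$,
\[
\sum_{i=\tau}^{\tau+j-1}(r_i-m_i)\le n^{2/3}\qquad\text{and}\qquad\sum_{i=\tau}^{\tau+j-1}(c+g-r_i^{c+g})\le n^{2/3}.
\]
\end{enumerate}

On $B$ a low stage has $F-m_t>2g$, so (i) follows from Lemma \ref{early} and Markov's inequality. For (ii), with probability $1-o(1)$ there are fewer than $n^2$ drops. The low stages then form at most $n^2$ intervals, and if $T_a>n^3$, one of these is longer than $n$. For (iii), the event that $\tau$ is a drop belongs to $\mathcal F_\tau$. By the maximal Azuma--Hoeffding inequality, the conditional probability of a violation at $\tau$ is at most $2\exp(-2n^{1/3})$. Multiplying by the expected number of drops proves the claim.

Assume now $B$ and (i)--(iii). Let $k_s$ be the number of high stages in $[s,s+n)$. This number starts at $k_1\ge n/2$, changes by at most one per step, and reaches $0$. For an integer $0\le k\le\eta n/3$, let $s$ be the first index with $k_s=k$. Then $s\ge2$ and $k_{s-1}=k+1$, so stage $s-1$ is high. The first low stage $\tau\ge s$ is therefore a drop, and $\tau-s\le k$. Bounding each term before $\tau$ by $1$ in absolute value, and using (iii) from $\tau$ on, we obtain
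\[
Z(s,s+n)\ge\sum_{i=s}^{s+n-1}(c-r_i)\ge\eta(n-k)-k-n^{2/3}
\]
and, for every $y\in[c+g,c+2g]$,
\[
Z^y(s,s+n)\le Z^{c+g}(s,s+n)\le k+n^{2/3}.
\]
Also $m_{s-1}>y$ for these $y$. Different values of $k$ give different values of $s$, so
\[
\Gamma\ge g\sum_{0\le k\le\eta n/3}\big(\eta n-3k-2n^{2/3}\big)\ge g\Big(\frac{\eta^2n^2}6-2n^{5/3}\Big).
\]
Since $\Gamma\ge0$ always, $\liminf E\Gamma/n^2\ge\frac g6E(\eta^2;B)$. Now apply Lemma \ref{key}.
\end{proof}

\subsection{Proof of the main theorem}

The three assertions of Theorem \ref{main} are the next three propositions.

\begin{proposition}\label{lower}
Part 1 of Theorem \ref{main} holds.
\end{proposition}

\begin{proof}
By Lemma \ref{cost} it suffices to find $a,c,g$ that violate \eqref{nec}. Note that if $a$ is a contender, then each other arm has mean below $h_a$ with positive probability.

\emph{Case 1: some contender $a$ has $\ell_a<\ell$.} The event $\{\mu_a<\ell,\ \mu^*<h_a\}$ has positive probability. At each of its points there are rationals $c,g>0$ such that $\mu_a<c<c+2g<\ell$ and no mean lies in $[c,c+2g]$. Some pair works with positive probability. Since $\mu^*\ge F\ge\ell$, this pair has $P(B)>0$ and $\varphi(F)=\varphi(\mu^*)=0$, which violates \eqref{nec}.

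\emph{Case 2: every contender has $\ell_a=\ell$.} There are at least two contenders, since otherwise some arm is almost surely optimal. We claim that there are distinct contenders $a,a'$ with $P(\ell<\mu_{a'}<h_a)>0$ such that
\[
\text{(A)}\quad P(\mu_{a'}=\ell)=0\qquad\text{or}\qquad\text{(B)}\quad P(\mu_a=\ell)>0 .
\]
If some contender has no atom at $\ell$, take it as $a'$ and take any other as $a$. Otherwise (B) holds for all pairs. If we also had $P(\ell<\mu_{a'}<h_a)=0$ for all pairs, then $h_{a'}\ge h_a$ for all pairs, and all contenders would have the same support $\{\ell,h\}$. This is excluded, and the claim follows.

Let $B'$ be the event that $F_{a'}>\ell+3g$ and that every arm other than $a$ has its mean below $h_a$ and outside $(\ell,\ell+3g]$. By \eqref{floor}, $P(B')>0$ for small enough $g$. Fix such a $g$, and let $c\in(\ell,\ell+g)$. The event $B'$ is independent of $\mu_a$. Moreover $B'\cap\{\mu_a<c\}\subseteq B$, and on this intersection $\eta=c-\mu_a$. Hence the left side of \eqref{nec} is at least
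\[
\frac g3\,P(B')\,E\varphi(\mu_a)>0 .
\]
It remains to show that the right side is $o(E\varphi(\mu_a))$ as $c\downarrow\ell$.

Under (A), use $\varphi(F)\le\varphi(F_a)\one\{F_{a'}<c\}$. The two factors are independent. Doob's $L^2$ inequality for the submartingale $(c-\hat\mu_a(j))^+$ gives $E\varphi(F_a)\le4E\varphi(\mu_a)$. By \eqref{floor}, $P(F_{a'}<c)\to P(\mu_{a'}=\ell)=0$.

Under (B), note that $F=\ell$ implies $\mu^*=\ell$, again by \eqref{floor}. So the right side of \eqref{nec} is at most $\varphi(\ell)P(\ell<F<c)=o(\varphi(\ell))$, whereas $E\varphi(\mu_a)\ge\varphi(\ell)P(\mu_a=\ell)$.
\end{proof}

\begin{proposition}
There is $k_0$, depending only on the prior, with the following property. For all $w$ and $\epsilon>0$ there are $k,T,M$ such that $PAY(k_0,k,T,M)$ is strongly IC, $K(w+k_0)$-budget balanced and, for large $N$, $\epsilon$-optimal.
\end{proposition}

\begin{proof}
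The budget bound is immediate.

\emph{Optimality.} The set $A_0$ almost surely contains an optimal arm. Indeed, it contains every contender, and the contenders suffice if one of them has $\ell_a=\ell$. Otherwise $\ell$ is attained only by a safe arm, which then belongs to $A_0$ as well. After the experiment, the greedy arm is in expectation at least as good as the arm of $A_0$ that maximizes $\hat\mu_a(k)$. Its regret is thus at most $K/(2\sqrt k)$. Choose $k>w$ so that this is at most $\epsilon/2$.

\emph{Incentives.} Since posterior means converge, we can fix $\gamma>0$ and $k_0$, depending only on the prior, such that for every $a\in A_0$ the event
\[
E_a=\{\hat\mu_a(j)\ge\hat\mu_{a'}(j')+\gamma\ \text{ for all }a'\ne a\text{ and }j,j'\ge k_0\}
\]
has positive probability. On $E_a$ every greedy recommendation is $a$.

For $\xi\in\{0,1\}^w$, let $\theta_j(a,\xi)$ be the probability that $E_a$ occurs and entries $j+1,\dots,j+w$ of tape $a$ spell $\xi$. The indicator of $E_a$ can be approximated in $L^1$ by functions of the means and finitely many tape entries. So, as $j\to\infty$, $\theta_j(a,\xi)$ tends to $E\big(P(\xi\mid\mu_a);E_a\big)>0$. Choose $\theta>0$ and $T>K(k_0+k)$ such that $\theta_j(a,\xi)\ge\theta$ for all $a\in A_0$, all $\xi$ and all $j\ge T-K(k_0+k)$.

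Agents who are offered subsidy $1$ obey. Consider an unpaid agent at stage $t$ who is recommended $a$. Greedy recommendations are optimal given the whole history, so we need only treat the case in which she may be part of the experiment. Then $t>T+w$, $a\in A_0$, and her window shows $w$ pulls of $a$ with some rewards $\xi$.

With probability at least $1-(Kk+w)/M$ the experiment is disjoint from $[t-w,t]$. For each such value of $\tau$, with probability at least $\theta$ she has this very window and receives a greedy recommendation of $a$ with margin at least $\gamma$. The probability that $t$ is in the experiment is at most $Kk/M$. Hence, for $a'\ne a$, the expectation of $\mu_a-\mu_{a'}$ over the event she observes is at least
\[
\gamma\theta\Big(1-\frac{Kk+w}M\Big)-\frac{Kk}M .
\]
This is positive for large $M$.
\end{proof}

\begin{proposition}
For a degenerate prior the greedy mediator is strongly IC and has vanishing average regret.
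\end{proposition}

\begin{proof}
Its recommendation is optimal given the whole history, hence also given less information. If some arm is almost surely optimal, the regret is zero. Otherwise all contenders have support $\{\ell,h\}$. Their posterior means exceed $\ell$, so only contenders are pulled. If all of them have mean $\ell$, all are optimal. If one has mean $h$, then $F>\ell$ by \eqref{floor}. An arm of mean $\ell$ is then pulled only finitely often, since its posterior mean would eventually fall below $F$. Bounded convergence finishes the proof.
\end{proof}

\subsection{The critical window in the innkeeper's model}

Again let $n=w-1$. Given a class of situations in which an agent may find herself, let $\alpha$ be $\Lambda$ times the expected number of its occurrences in state $H$, and let $\lambda$ be the expected number in state $L$. We call $(\alpha,\lambda)$ the \emph{weights} of the class. The total advantage of $R$ over $S$ in the class is $(1-q)(b-p_L)(\alpha-\lambda)$. So an agent who knows only that she is in the class weakly prefers $R$ exactly when $\alpha\ge\lambda$.

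\begin{proof}[Proof of Theorem \ref{threshold}, part 1]
The total variation distance between the laws of $n$ risky rewards in the two states is at most $\sqrt{1-e^{-2nD}}\le\sqrt{2nD}<\frac1{14}$. The outcome of a trial depends only on its first $n$ rewards. In state $\omega$, let $s_\omega$ be the probability that the $\Lambda$-trial fails, and let $\pi_\omega$ be the probability that a $\frac32$-trial succeeds. Then
\[
\Lambda s_H\le s_L\le s_H+\tfrac1{14},\qquad
\tfrac32(1-\pi_H)\le1-\pi_L\le(1-\pi_H)+\tfrac1{14}.
\]
Hence $\pi_H\ge\pi_L\ge\frac{11}{14}$, and $\rho=3\pi_H/(2\pi_L)$ lies in $[\frac32,\frac{21}{11}]$. Define $\delta_0$ by $\Lambda\delta_0=\rho s_L-\Lambda s_H$. Then
\[
\frac{s_L}2\le\Lambda\delta_0\le(\rho-1)s_L+(s_L-s_H)\le\frac{10}{11}+\frac1{14}<1 .
\]

Let $X$ be the number of $\frac32$-trials run by $RETRY(M,\delta)$. Its expectations in the two states are affine in $\delta$. As $M\to\infty$, $E_LX\to s_L/\pi_L$ and $E_HX\to(s_H+\delta)/\pi_H$. If $s_L>0$, then $0<\delta_0<1$, so for large $M$ we can choose $\delta=\delta(M)\to\delta_0$ such that
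\begin{equation}\label{balance}
\Lambda E_HX=\tfrac32E_LX .
\end{equation}
If $s_L=0$, take $\delta=0$. Then $X=0$ and \eqref{balance} holds as well.

The mediator settles on one arm within a number of stages that depends only on $M$ and $w$. As $M\to\infty$, this arm is optimal with probability tending to $1$. So the mediator is $\epsilon$-optimal when $M$, and then $N$, are large.

It suffices to check incentives when agents are given additional information. There are three kinds of agents.
\begin{itemize}
\item \emph{Agents in a trial, including the $w$ safe stages after a failure.} Tell such an agent whether the trial is the first one, her place in it, and its rewards $\xi$ so far. Her window adds nothing about the state. By \eqref{balance}, her weights have ratio $\kappa P_H(\xi)/P_L(\xi)$, where $\kappa$ is the parameter of the trial. So she obeys.
\item \emph{Agents in the $w$ safe stages of Leave.} Tell such an agent her place in these stages. Again her window adds nothing. The ratio of her weights tends to $\Lambda\delta_0<1$ as $M\to\infty$, so she prefers $S$.
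\item \emph{All other agents.} Each of them sees $w$ pulls of one arm and is recommended that arm. Fix such a window. In the state where the arm is optimal, its expected number of occurrences is at least $c_1N-O(1)$, with $c_1>0$ independent of $M$ for large $M$. In the other state it is at most $o_M(1)N+O(1)$. Here $O(1)$ does not depend on $N$. So these agents obey when $M$, and then $N$, are large.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}, part 2]
Since $\min(x,y)\le\sqrt{xy}$, we have $\Psi_n(\Lambda,1)\le\sqrt\Lambda\,e^{-nD}$. So it suffices to assume $\Psi_n(\Lambda,1)\le\frac13$. Then $n\ge1$ and $\psi:=\Psi_n(1,1)\le\frac13$.

Fix an IC and $\beta$-budget balanced mediator, with the fictitious agents appended. Consider a class given by a set of windows and a recommended arm. Its \emph{violation} is $(\lambda-\alpha)^+$ if the arm is $R$, and $(\alpha-\lambda)^+$ if it is $S$. By \eqref{IC}, the violations of disjoint classes sum to at most $\frac1{10}$.

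Call a maximal run of $R$ \emph{long} if its length is at least $w$. In state $\omega$, let $s_\omega$ be the probability that one of the first $w$ agents pulls $S$. Let $J_\omega$ be the expected number of long runs that start after stage $1$. We show that
\begin{align}
\Lambda(J_H-s_H)&\le J_L+1-s_L+v_1,\label{a}\\
\Lambda s_H&\le s_L+v_2,\label{b}\\
1-s_L&\le\tfrac13+v_3,\label{c}\\
J_L&\le\psi\Lambda J_H+v_4,\label{d}
\end{align}
where the $v_i$ are sums of violations of disjoint classes.

For \eqref{a}, take the agents who see $w$ pulls of $R$ and are recommended $S$. There is one for each finite long run. In state $H$ exactly one run is infinite, and in state $L$ none is.

For \eqref{b}, take the agents among the first $w$ who have seen only $R$ and are recommended $S$.

For \eqref{c}, take the agent at stage $w$ when she has seen only $R$, with rewards $\xi$, and is recommended $R$. Her weights satisfy $\alpha\le\Lambda P_H(\xi)$ and $\lambda\le P_L(\xi)$. Sum the identity $\lambda=\min(\alpha,\lambda)+(\lambda-\alpha)^+$ over $\xi$.

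For \eqref{d}, consider the windows that end with a pull of $S$ followed by pulls of $R$ with rewards $\xi$, where $0\le|\xi|\le n$. Let $(\alpha_\xi,\lambda_\xi)$ be their weights when $R$ is recommended, and $(\alpha'_\xi,\lambda'_\xi)$ their weights when $S$ is recommended. For $|\xi|<n$ and $r\in\{0,1\}$,
\[
\alpha_{\xi r}+\alpha'_{\xi r}=\alpha_\xi P_H(r),\qquad\lambda_{\xi r}+\lambda'_{\xi r}=\lambda_\xi P_L(r).
\]
The function $\Psi_j$ is superadditive, and $\Psi_j(\alpha,\lambda)=\sum_r\Psi_{j-1}(\alpha P_H(r),\lambda P_L(r))$. Iterating,
\[
\Psi_n(\alpha_\emptyset,\lambda_\emptyset)\ge\sum_{1\le|\xi|\le n}\Psi_{n-|\xi|}(\alpha'_\xi,\lambda'_\xi)+\sum_{|\xi|=n}\min(\alpha_\xi,\lambda_\xi).
\]
The left side is at most $\psi\max(\alpha_\emptyset,\lambda_\emptyset)$. Since $\Psi_j(1,1)$ is nonincreasing in $j$, each term of the first sum is at least $\psi\min(\alpha'_\xi,\lambda'_\xi)$. Let $v_4$ be the sum of the violations of the classes that appear in this inequality. Then
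\[
\sum_{|\xi|=n}\lambda_\xi\le\psi\Big(\alpha_\emptyset-\sum_{1\le|\xi|\le n}\alpha'_\xi\Big)+v_4=\psi\sum_{|\xi|=n}\alpha_\xi+v_4 ,
\]
which is \eqref{d}.

Inequalities \eqref{a}, \eqref{b} and \eqref{d} give $J_L\le\frac13(J_L+1+v_1+v_2)+v_4$. Together with \eqref{c}, this bounds the probability of a long run in state $L$ by
\[
J_L+1-s_L\le\frac12+\frac13+\frac32\sum_iv_i\le\frac{59}{60}.
\]
By Lemma \ref{qv}, the expected number of runs of $R$ in state $L$ is bounded independently of $N$ and of the mediator. So there is $k$, also independent of both, with $P(T_R\le k\mid L)\ge\frac1{120}$. In state $L$ we have $\mu^*=b<h_R$. By Lemma \ref{need}, the average regret is bounded away from zero.
\end{proof}

\end{document}
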